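# A sharp bound on the number of potential outliers in p-k-max location problems on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-k-max problem locates $p$ facilities and discards $k-1$ customers as outliers. Alternative optimal solutions may discard different customers. This paper asks how many customers are discarded by at least one optimal solution. Suppose that the network is a tree and that all $k-1\ge1$ outliers are needed to reach the optimal value. It is shown that there are at most $(p+1)(k-1)$ such customers, for arbitrary positive weights and edge lengths. The bound is attained for all $p$ and $k$. It replaces a bound of order $k^p$, for fixed $p$, from the theory of critical hypergraphs. The proof gives a general inequality for location problems on trees with nondecreasing service costs. It also shows that, on a tree and for every $k$, at most $(p+1)k$ customers determine the optimal value. When all outliers are needed, the optimal set on a tree has at most $\binom{p+k-1}{p}$ connected components, each of them contractible. On any network with a cycle, all three bounds fail for suitably placed customers, already for $p=1$.

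**Keywords:** Center problem on trees; Outlier; k-max function; Complete optimal set; Helly-type theorem

## 1. Introduction

A location model with outliers makes two decisions: where the facilities go, and which customers are left out. The second decision is meaningful only if it does not depend too much on which optimal solution happens to be returned. Bottleneck objectives typically have many optimal solutions, so this cannot be taken for granted.

The p-k-max problem minimizes the $k$th largest weighted distance between the customers and $p$ new facilities. Schnepper et al. give exact algorithms for it on networks in [16]. In [15] they describe the complete optimal set and observe that its members can differ considerably with respect to secondary objectives. This suggests a question that does not seem to have been studied: *how many customers are an outlier in at least one optimal solution?* Such customers are called *potential outliers* here.

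Work on trees has concentrated on finding one optimal solution, see [8,18] for center problems and [13] for covering problems. The results closest to the present question come from extremal combinatorics. A lemma of Hajnal [7] answers it for one facility on a tree, and the theorem of Greene and Kleitman [4] answers it on paths. For several facilities on a tree, the best bound that we can derive from the literature uses the maximum order of $\tau$-critical hypergraphs [2,6,17], see [9] for an account. For fixed $p$ it has order $k^p$. The same quantity governs the Helly-type theorems with tolerance of Montejano and Oliveros [14], see also [10].

Call $k\ge 2$ *efficient* if the optimal value for $k$ is strictly smaller than that for $k-1$. The following results are proved for trees.

- If $k$ is efficient, there are at most $(p+1)(k-1)$ potential outliers (Theorem 4.6). This is the main result.
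- For every $k$, some set of at most $(p+1)k$ customers has the same optimal value as the whole instance (Corollary 4.7).
- If $k$ is efficient, there are at most $\binom{p+k-1}{p}$ optimal outlier sets. They correspond to the connected components of the optimal set, and each component is contractible (Theorem 5.1).

All three bounds are sharp. The first two follow from an inequality for sums of nondecreasing service costs on trees (Theorem 4.5): if every customer is charged its *worst* cost over the optimal solutions, the total is at most $p+1$ times the optimum.

Section 2 fixes the notation, and Section 3 explains what known results give and where they stop. The main theorem is proved in Section 4. Section 5 treats the components of the optimal set, Section 6 treats networks with cycles, and Section 7 concludes.

## 2. Notation and problem definition

The notation largely follows [15]. Let $G=(V_G,E)$ be a simple connected graph with $n_G\ge2$ nodes and positive edge lengths. Let $A(G)$ be the set of all points on its edges, with the shortest path metric $d$. The $n$ customers form a set $V\subseteq V_G$ and have weights $w_v>0$.

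A *solution* is a set $X\subseteq A(G)$ of $p\geq 1$ points. Put $d(v,X)=\min_{x\in X}d(v,x)$ and $d^w(v,X)=w_v\,d(v,X)$. A smaller set can be completed to a solution without increasing any distance, and this is used without further mention. For $z\ge0$, let

$$O_z(X)=\{v\in V: d^w(v,X)>z\}.$$

The $k$th largest weighted distance is at most $z$ exactly if $|O_z(X)|\le k-1$. Hence, for $1\le k\le n$, the optimal value of the *p-k-max problem* is

$$z_k=\min\{z\ge 0: |O_z(X)|\le k-1\text{ for some solution }X\}. \tag{1}$$

The set of optimal solutions is denoted by $\mathcal X^*$. It carries the topology of $p$-tuples modulo permutations. For $W\subseteq V$, the value $z_k(W)$ is defined by (1) with $O_z(X)\cap W$ in place of $O_z(X)$.

Throughout, write $q=k-1$ and $O(X)=O_{z_k}(X)$. The *ball* of a customer $v$ is $B_v=\{x\in A(G): w_v\,d(v,x)\le z_k\}$, and $X$ *covers* $v$ if it meets $B_v$.

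**Definition 2.1.** The parameter $k\ge2$ is *efficient* if $z_k<z_{k-1}$. In this case the sets $O(X)$ with $X\in\mathcal X^*$ are the *optimal outlier sets*. The sets of *potential outliers* and of *forced outliers* are, respectively,

$$U=\bigcup_{X\in\mathcal X^*}O(X),\qquad U_0=\bigcap_{X\in\mathcal X^*}O(X).$$

For efficient $k$, definition (1) gives

$$|O(X)|\ge q\ \text{ for every solution }X,\text{ with equality if and only if }X\in\mathcal X^*. \tag{2}$$

Thus $O(X)$ is the outlier set of an optimal solution $X$ in the sense of [15], however ties are broken.

Some assumption of this kind is necessary. Take a star with unit edges and unit-weight customers at its $n$ leaves, and let $p=1$ and $2\le k<n$. The center is optimal, and any $k-1$ leaves may be declared outliers, to no benefit.

For an arbitrary $k$, let $k'$ be the smallest index with $z_{k'}=z_k$. Then $k'=1$ or $k'$ is efficient. The optimal solutions for $k'$ are those optimal solutions for $k$ that leave the fewest customers uncovered. So the results below always apply once this secondary objective is imposed.

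## 3. Transversals: What follows from known results

In this section $G$ is a tree and $k$ is efficient.

**Example 3.1.** Let $p\ge2$ and $k=3$. Join $p+1$ paths at a common end node $c$. The $i$th path carries a customer $u_i$ at distance 1 from $c$ and a customer $u_i'$ at distance 3. All weights are 1.

With a radius below 1, a facility covers at most one customer. With radius 1, a facility at $c$ covers all $u_i$, and the midpoint of $u_i$ and $u_i'$ covers these two. A solution that contains $c$ misses at least two of the $u_i'$. Any other solution misses both customers of some path.

Hence $z_3=1<z_2$, and the optimal outlier sets are the sets $\{u_i,u_i'\}$ and $\{u_i',u_h'\}$ with $i\ne h$. There are $\binom{p+2}{2}$ of them, and all $2(p+1)$ customers are potential outliers.

A finite family of closed subtrees of a tree can be met by $p$ points if and only if no $p+1$ members are pairwise disjoint [3,5]. Let $H$ be the $(p+1)$-uniform hypergraph on $V$ whose edges are the sets of customers with pairwise disjoint balls. The optimal outlier sets are then the minimum transversals of $H$, and the transversal number is $\tau(H)=q$.

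Choose a minimal set of edges of $H$ with transversal number $q$. These edges form a $\tau$-critical hypergraph whose vertex set contains every minimum transversal of $H$. Tuza's bound on the order of such hypergraphs [17] gives

$$|U|<\binom{p+q}{p}+\binom{p+q-1}{p}. \tag{3}$$

The order $q^p$ in (3) cannot be lowered by an argument that treats the balls merely as subtrees. The next example realizes the lower bound for critical hypergraphs from [6] on a star.

**Example 3.2.** Take a star with $p+q-1$ leaves. Let the family consist of every single leaf and, for each set $Q$ of $p$ leaves, the subtree $T_Q$ spanned by the center and the leaves outside $Q$.

A set $Q$ of $p$ leaves misses exactly $q$ members, namely $T_Q$ and $q-1$ leaves. Any other set of $p$ points misses at least $q$ leaves. The center together with $p-1$ leaves misses exactly $q$ members. So the minimum is $q$, and each of the $\binom{p+q-1}{p}+p+q-1$ members is missed by some optimal choice.

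Linear bounds are available in two special cases.

*One facility.* The sets $V\setminus O(X)$, $X\in\mathcal X^*$, are the maximum cliques of the intersection graph of the balls. Hajnal's lemma [7] states that the sizes of the union and the intersection of a nonempty family of maximum cliques add up to at least twice the clique number. This gives $|U|+|U_0|\le2q$.

*Paths.* Order disjoint balls from left to right. By [4], the largest union of $p$ antichains of a finite poset has size $\min\sum_C\min\{|C|,p\}$, where the minimum runs over all partitions into chains $C$. So some partition satisfies $q=\sum_C\max\{|C|-p,0\}$. An optimal solution then covers every chain with at most $p$ elements. Each longer chain satisfies $|C|\le(p+1)(|C|-p)$, and hence $|U|\le(p+1)q$.

This min-max formula fails on trees, since it would make the maximum coverage a concave function of the number of facilities. In Example 3.1 with three paths and radius 1, one, two and three facilities can cover 3, 4 and 6 customers, respectively.

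## 4. Local analysis: Bounding the number of potential outliers

Let $G$ be a tree. It is convenient to consider a more general objective. Each customer has a nondecreasing cost function $f_v:[0,\infty)\to[0,\infty)$, and

$$F(X)=\sum_{v\in V}f_v(d(v,X)).$$

Let $P\subseteq A(G)$ be any set of admissible sites. Let $\mathcal F$ be a finite nonempty family of $p$-element subsets of $P$, each of which minimizes $F$ among all such subsets. The minimum is denoted by $F^*$. The aim is to bound the sum of the worst costs

$$\bar f_v=\max_{X\in\mathcal F}f_v(d(v,X)).$$

The idea is to associate a staircase diagram with each branch of the tree. The diagram of a single customer has area at least $\bar f_v$, and the diagram of the whole tree is a $(p+1)\times F^*$ rectangle. It is shown that no area is lost on the way from the leaves to the root.

In Sections 4.1 and 4.2 all $f_v$ are integer valued. After subdividing edges, all facilities of the members of $\mathcal F$ are nodes.

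### 4.1. Cuts and an exchange property

A *cut* is a pair $(S,y)$ with $S\subseteq V_G$ and $y\in V_G$ such that every path from a node in $S$ to a node outside $S$ contains $y$. The node $y$ may or may not belong to $S$. For $X\in\mathcal F$, the number of facilities and the cost inside $S$ are

$$j(X)=|X\cap S|,\qquad a(X)=\sum_{v\in V\cap S}f_v(d(v,X)).$$

**Lemma 4.1.** *Let $(S,y)$ be a cut and $X,Y\in\mathcal F$. Then $a(X)\ge a(Y)$ in each of the following cases:*

*(a) $j(X)<j(Y)$;*

*(b) $j(X)=j(Y)$, $d(y,X)\le d(y,Y)$, and some facility of $X$ nearest to $y$ lies in $S$.*

**Proof.** Let $x$ be a point of $X\cup Y$ nearest to $y$. In case (b), choose it in $X\cap S$. In both cases the set

$$Z=(X\cap S)\cup(Y\setminus S)\cup\{x\}\subseteq P$$

has at most $p$ elements, so $F(Z)\ge F^*$.

Let $v\in S$ be a customer and $x'$ a facility of $X$ nearest to $v$. If $x'\in S$, then $x'\in Z$. Otherwise

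$$d(v,x')=d(v,y)+d(y,x')\ge d(v,y)+d(y,x)\ge d(v,x).$$

Thus $d(v,Z)\le d(v,X)$ for $v\in S$. In the same way, $d(v,Z)\le d(v,Y)$ for $v\notin S$. It follows that $F^*\le F(Z)\le a(X)+F^*-a(Y)$. □

Number the members of $\mathcal F$ once and for all. Say that $X$ is *farther from $y$* than $Y$ if $d(y,X)>d(y,Y)$, or if these distances are equal and $X$ has the larger number. For each $y$, this is a strict total order on $\mathcal F$.

**Definition 4.2.** Let $(S,y)$ be a cut. A member $X\in\mathcal F$ is *remote* if it is the farthest from $y$ among all members with the same value of $j$. Put

$$b(X)=\begin{cases}j(X)+1&\text{if $X$ is remote,}\\ j(X)&\text{otherwise.}\end{cases}$$

The *diagram* of the cut is the union of the rectangles $[0,b(X)]\times[0,a(X)]$ over $X\in\mathcal F$. Its area is denoted by $\Phi(S,y)$.

Counting by rows gives

$$\Phi(S,y)=\sum_{t=1}^{\max_X a(X)}\beta(t),\qquad \beta(t)=\max\{b(X): X\in\mathcal F,\ a(X)\ge t\}. \tag{4}$$

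### 4.2. Moving along edges and merging branches

Root the tree at any node. Let $S_c$ consist of the node $c$ and its descendants. If $y$ is the parent of $c$, then both $(S_c,c)$ and $(S_c,y)$ are cuts.

**Lemma 4.3.** *If $y$ is the parent of $c$, then $\Phi(S_c,c)\le\Phi(S_c,y)$.*

**Proof.** The two cuts have the same functions $j$ and $a$, so only the remote members can differ. Let $X$ be remote for $(S_c,c)$, and let $X'$ be the remote member for $(S_c,y)$ with $j(X')=j(X)$. It suffices to show that $a(X')\ge a(X)$, because every rectangle of the first diagram then lies in a rectangle of the second.

Assume $X'\ne X$, so that $X$ is farther from $c$ than $X'$. Suppose that a facility of $X'$ nearest to $c$ lies outside $S_c$. Then

$$d(y,X')\le d(c,X')-d(c,y),\qquad\text{while}\qquad d(y,X)\ge d(c,X)-d(c,y).$$

Ties are broken in the same way at all nodes, so $X$ is also farther from $y$ than $X'$. This contradicts the choice of $X'$. Hence Lemma 4.1(b) applies to the cut $(S_c,c)$ and the pair $(X',X)$, and gives $a(X')\ge a(X)$. □

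The next lemma is the main step.

**Lemma 4.4.** *Let $(S_1,y)$ and $(S_2,y)$ be cuts with $S_1\cap S_2=\emptyset$. Then $(S_1\cup S_2,y)$ is a cut, and*

$$\Phi(S_1,y)+\Phi(S_2,y)\le\Phi(S_1\cup S_2,y).$$

**Proof.** The first claim is immediate. Write $j_i,a_i,b_i,\beta_i$ for the functions of $(S_i,y)$, and $j,a,b,\beta$ for those of the union. Then $j=j_1+j_2$ and $a=a_1+a_2$.

Regard row $s$ of the diagram of $(S_i,y)$ as an *item* $(i,s)$ of size $\beta_i(s)$ on *side* $i$. Regard row $t$ of the diagram of the union as a *bin* of capacity $\beta(t)$. By (4), it suffices to pack all items into the bins.

A member $X$ *reaches* item $(i,s)$ if $a_i(X)\ge s$, and it reaches bin $t$ if $a(X)\ge t$. For each item $(i,s)$ fix a *witness*, that is, a member that reaches it and has $b_i=\beta_i(s)$.

*Claim.* If $Z\in\mathcal F$ does not reach $(i,s)$, and the witness of $(i,s)$ is not farther from $y$ than $Z$, then $\beta_i(s)\le j_i(Z)$.

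Let $X$ be the witness. Then $a_i(Z)<a_i(X)$, so $j_i(X)\le j_i(Z)$ by Lemma 4.1(a). If this inequality is strict, then $b_i(X)\le j_i(X)+1\le j_i(Z)$. If it is an equality, then $X$ is not remote for $(S_i,y)$, because $Z\ne X$ is farther from $y$. In that case $b_i(X)=j_i(Z)$. This proves the claim.

The bins are now used one at a time. Let $M(X)$ be the number of unpacked items reached by $X$, and $N(X)$ the number of unused bins reached by $X$. The following invariant is maintained:

$$M(X)\le N(X)\qquad\text{for all }X\in\mathcal F. \tag{5}$$

Initially both sides equal $a(X)$.

The *next item of $Z$ on side $i$* is the unpacked item $(i,s)$ with the smallest $s>a_i(Z)$. If it does not exist, or if $X$ does not reach it, then every unpacked item on side $i$ that is reached by $X$ is also reached by $Z$. Next items that do not exist are omitted below.

Suppose that some item is unpacked. Among the witnesses of the unpacked items, let $Y$ be the farthest from $y$, and let $(i,s)$ be an unpacked item with witness $Y$. By (5), $Y$ reaches an unused bin. Let $t$ be the largest such bin. Let $Y^*$ be the remote member of the cut $(S_1\cup S_2,y)$ with $j(Y^*)=j(Y)$. No witness of an unpacked item is farther from $y$ than $Y$ or than $Y^*$, so the claim applies to the next items of both.

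**Case 1:** $a(Y^*)\ge t$. Then $\beta(t)\ge b(Y^*)=j(Y)+1$. Put into bin $t$ the item $(i,s)$ and the next item of $Y$ on side $3-i$. Their total size is at most

$$(j_i(Y)+1)+j_{3-i}(Y)=j(Y)+1.$$

**Case 2:** $a(Y^*)<t$. Still $\beta(t)\ge b(Y)\ge j(Y)$. Put into bin $t$ the next items of $Y^*$ on both sides. Their total size is at most

$$j_1(Y^*)+j_2(Y^*)=j(Y).$$

In both cases the items fit. Bin $t$ is declared used, even if it is empty.

Invariant (5) persists for every $X$ that does not reach bin $t$, and for every $X$ that reaches an item just packed. So let $a(X)\ge t$, and let $X$ reach none of the items just packed. It must be shown that $M(X)<N(X)$ held before the step.

In Case 1, $X$ does not reach $(i,s)$, and it does not reach the next item of $Y$ on the other side. The unpacked items reached by $X$ therefore form a proper subset of those reached by $Y$. Moreover, all unused bins reached by $Y$ have index at most $t$. Hence

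$$M(X)<M(Y)\le N(Y)\le N(X).$$

In Case 2, every unpacked item reached by $X$ is reached by $Y^*$. Since $a(Y^*)<t\le a(X)$,

$$M(X)\le M(Y^*)\le N(Y^*)<N(X).$$

Thus (5) is preserved. Each step uses one of finitely many bins, and a further step is possible as long as an item is unpacked. So all items are eventually packed. □

### 4.3. Worst costs and potential outliers

The integrality assumption is now dropped.

**Theorem 4.5.** *Let $G$ be a tree, let the functions $f_v\ge0$ be nondecreasing, and let $P\subseteq A(G)$. Let $\mathcal F$ be a finite nonempty family of minimizers of $F$ among the $p$-element subsets of $P$, with value $F^*$. Then*

$$\sum_{v\in V}\max_{X\in\mathcal F}f_v(d(v,X))\;+\;p\sum_{v\in V}\min_{X\in\mathcal F}f_v(d(v,X))\;\le\;(p+1)F^*. \tag{6}$$

**Proof.** It is first shown that

$$\sum_{v\in V}\bar f_v\le(p+1)F^*. \tag{7}$$

Let the $f_v$ be integer valued. For a customer $v$, consider the cut $(\{v\},v)$. The member of $\mathcal F$ farthest from $v$ is remote, so it has $b\ge1$, and it has $a=\bar f_v$. Thus $\Phi(\{v\},v)\ge\bar f_v$.

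For any node $y$, the set $S_y$ is the disjoint union of $\{y\}$ and the sets $S_c$ of the children $c$ of $y$. Lemmas 4.4 and 4.3 give

$$\Phi(S_y,y)\ge\Phi(\{y\},y)+\sum_c\Phi(S_c,y)\ge\Phi(\{y\},y)+\sum_c\Phi(S_c,c).$$

By induction, $\Phi(S_y,y)\ge\sum_{v\in V\cap S_y}\bar f_v$. At the root, every member has $j=p$ and $a=F^*$, so the area is $(p+1)F^*$. This proves (7) for integer costs.

For real costs, replace $P$ by the finite set $\bigcup_{X\in\mathcal F}X$. Only the finitely many values $f_v(r)$ with $r\in\{d(v,x):x\in P\}$ matter. Nonnegativity, monotonicity and the optimality of the members of $\mathcal F$ are homogeneous linear inequalities in these values, with integer coefficients. They define a cone generated by integer vectors. Inequality (7) is linear on this cone, because $\bar f_v=f_v(\max_{X\in\mathcal F}d(v,X))$. It holds for the generators, and hence on the whole cone.

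Finally, put $\mu_v=\min_{X\in\mathcal F}f_v(d(v,X))$ and replace $f_v$ by $\max\{f_v-\mu_v,0\}$. This lowers the cost of every solution by at most $\sum_v\mu_v$, and that of the members of $\mathcal F$ by exactly this amount. They remain optimal, and (7) gives

$$\sum_v(\bar f_v-\mu_v)\le(p+1)\Big(F^*-\sum_v\mu_v\Big),$$

which is (6). □

**Theorem 4.6.** *Let $G$ be a tree and let $k$ be efficient. Then*

$$|U|+p\,|U_0|\le(p+1)(k-1).$$

*In particular, at most $(p+1)(k-1)$ customers are an outlier in some optimal solution.*

**Proof.** Let $f_v(r)=1$ if $w_vr>z_k$, and $f_v(r)=0$ otherwise. Then $F(X)=|O(X)|$. By (2), the set of minimizers is $\mathcal X^*$ and $F^*=k-1$. Apply Theorem 4.5 with $P=A(G)$ and one solution for each optimal outlier set. □

For $p=1$, this is the inequality obtained from Hajnal's lemma in Section 3. Theorem 4.5 also yields a Helly-type result, for which $k$ need not be efficient.

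**Corollary 4.7.** *Let $G$ be a tree and $1\le k\le n$. There is a set $W\subseteq V$ with $|W|\le(p+1)k$ and $z_k(W)=z_k$.*

**Proof.** Let $W$ be inclusion-minimal with $z_k(W)=z_k$, and assume $W\neq\emptyset$. Then

$$z:=\max_{v\in W}z_k(W\setminus\{v\})<z_k(W).$$

Hence $|O_z(X)\cap W|\ge k$ for every solution $X$. For each $v\in W$ there is a solution $X_v$ for which $O_z(X_v)$ contains at most $k-1$ customers of $W\setminus\{v\}$. So $O_z(X_v)\cap W$ has exactly $k$ elements and contains $v$. Apply (7) to $F(X)=|O_z(X)\cap W|$ and the family of all $X_v$. □

The general theorem of [14] gives this statement with $(p+1)k$ replaced by the maximum order of a $(p+1)$-uniform $\tau$-critical hypergraph with $\tau=k$. That number is at least $\binom{p+k-1}{p}+p+k-1$.

**Example 4.8.** The bounds are attained on paths with unit weights.

(a) Place $2p+q$ customers at unit spacing, where $q\ge1$. With radius $1/2$ a facility covers at most two customers, and these are neighbors. With a smaller radius it covers at most one. Thus $z_k=1/2<z_{k-1}$. The optimal outlier sets correspond to the $\binom{p+q}{p}$ arrangements of $p$ pairs and $q$ single customers in a row. For $q=1$ this gives $|U|=p+1$.

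(b) For $q\ge2$, place $p+1$ groups of $q$ customers. Let each group have diameter 1, with gaps of length 10 between the groups. Then $z_k=1/2<z_{k-1}$, and every group is an optimal outlier set. So $|U|=(p+1)q$.

(c) Use $p+1$ groups of $k$ customers, of diameter at most 1 and with the same gaps. Then $z_k\ge5$, whereas $z_k(W)\le1/2$ for every proper subset $W$ of the $(p+1)k$ customers.

**Remark 4.9.** Since $P$ is arbitrary, Theorem 4.6 and Corollary 4.7 also hold when facilities are restricted to nodes. Theorem 4.5 applies as well to the maximal covering problem with arbitrary demands and to the p-median problem on trees. For the median problem, $p+1$ customers at unit spacing give equality in (7). In that special case a bound $O(p)F^*$ follows from the sensitivity argument of Langberg and Schulman [11]. Their argument needs an approximate triangle inequality for the costs and does not apply to step functions.

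## 5. Branching: Finding all optimal outlier sets

Let $G$ be a rooted tree, let $k$ be efficient, and let $z_k$ be given. The *top* $s_v$ of a customer $v$ is the point of $B_v$ closest to the root. If $x\in B_u\cap B_v$, then both tops lie on the path from $x$ to the root. Since balls are connected,

$$x\in B_u\cap B_v\ \text{ and }\ s_v\text{ is not deeper than }s_u\quad\Longrightarrow\quad[x,s_u]\subseteq B_u\cap B_v, \tag{8}$$

where $[x,s_u]$ is the path between the two points.

The classical greedy method for covering problems on trees [3,8] opens a facility at a deepest top. Algorithm 1 adds the alternative of discarding the corresponding customer.

---

**Algorithm 1** Search$(W,X,O)$, started with $(V,\emptyset,\emptyset)$

1. If $W=\emptyset$, output $(X,O)$ and return.
2. Select $u\in W$ with a deepest top.
3. If $|O|<q$, call Search$(W\setminus\{u\},\,X,\,O\cup\{u\})$. *// discard $u$*
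4. If $|X|<p$, call Search$(\{v\in W:s_u\notin B_v\},\,X\cup\{s_u\},\,O)$. *// serve $u$*

---

**Theorem 5.1.** *Let $G$ be a tree and let $k$ be efficient.*

*(a) There are at most $\binom{p+k-1}{p}$ optimal outlier sets.*

*(b) Two optimal solutions lie in the same connected component of $\mathcal X^*$ if and only if they have the same outlier set. Every component is contractible.*

*(c) Given $z_k$, Algorithm 1 finds exactly one solution in each component in $\mathcal O\big((p+k)\binom{p+k-1}{p}n_G\big)$ time.*

**Proof.** In an output $(X,O)$, the set $X$ covers $V\setminus O$, with $|X|\le p$ and $|O|\le q$. By (2), $O(X)=O$ and $|O|=q$. Also $|X|=p$, since otherwise a further facility at an outlier would contradict (2). So $X\in\mathcal X^*$. Two branches separate at a customer that one discards and the other serves, so different outputs have different outlier sets.

Conversely, let $O^*$ be an optimal outlier set. Follow the branch that discards the selected customer exactly if it belongs to $O^*$. Step 3 is available whenever it is needed, because $|O^*|=q$.

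Let $u_1,u_2,\dots$ be the selected customers outside $O^*$. For $h<i$, the top of $u_i$ is not deeper than that of $u_h$, and $s_{u_h}\notin B_{u_i}$. By (8), the balls $B_{u_i}$ are pairwise disjoint. An optimal solution with outlier set $O^*$ meets all of them, so there are at most $p$. Hence Step 4 is also available whenever it is needed. The branch ends with the output $(\{s_{u_1},\dots,s_{u_p}\},O^*)$.

Each call is described by a word with at most $p$ letters "serve" and at most $q$ letters "discard". Every such word is a prefix of one of the $\binom{p+q}{p}$ words with exactly these numbers of letters. No output word is a prefix of another, which proves (a). There are at most $(p+k)\binom{p+q}{p}$ calls, and each takes $\mathcal O(n_G)$ time.

It remains to prove (b), which also completes (c). For an optimal outlier set $O^*$, let $\mathcal X^*(O^*)$ be the set of solutions that cover $V\setminus O^*$. By (2), these finitely many closed sets partition $\mathcal X^*$. It suffices to contract each of them.

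Every $X\in\mathcal X^*(O^*)$ has exactly one facility $x_i$ in each of the disjoint closed balls $B_{u_1},\dots,B_{u_p}$, and $x_i$ depends continuously on $X$. For $i=1,\dots,p$ in turn, move $x_i$ along $[x_i,s_{u_i}]$ to $s_{u_i}$, at constant speed and in one unit of time.

Consider a customer $v\notin O^*$ during move $i$. If $v$ had left $W$ before $u_i$ was selected, it is covered by one of the facilities already placed at $s_{u_1},\dots,s_{u_{i-1}}$. Otherwise $s_v$ is not deeper than $s_{u_i}$. By (8), if the moving facility covers $v$ at the start of the move, it does so throughout. The motion therefore stays in $\mathcal X^*(O^*)$. It is continuous in $X$ and in time, and it ends in the same solution for all $X$. □

The bound in (a) is attained in Example 4.8(a). Example 3.1 attains it together with the bound of Theorem 4.6.

## 6. General networks: The effect of cycles

A single cycle destroys all three bounds, whatever the edge lengths are.

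**Theorem 6.1.** *Let $G$ contain a cycle, and let $p=1$. For every $n\ge3$, there are $n$ unit-weight customers on a subdivision of $G$ such that $k=2$ is efficient and every customer is a potential outlier. Moreover, $\mathcal X^*$ has at least $n$ components, and $z_1(W)<z_1$ for every proper subset $W$ of the customers.*

**Proof.** Let $C$ be a shortest cycle, of length $L$. First, every point $x\in A(G)$ has distance at least $L/2$ from some point of $C$. To see this, make $x$ a node and take a shortest path tree rooted at $x$. Some edge $[u,u']$ of $C$, of length $l$, is not in this tree. It closes a cycle of length at most $d(x,u)+d(x,u')+l$, so this sum is at least $L$. The edge contains a point whose distance from $x$ is half of the sum.

Now place $n$ equally spaced customers on $C$. If $x$ is within distance $z$ of all customers, it is within $z+L/(2n)$ of every point of $C$. If it is within distance $z$ of all but one, it is within $z+L/n$ of every point of $C$. Hence

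$$z_1\ge\frac L2-\frac L{2n},\qquad z_2\ge\frac L2-\frac Ln.$$

The point of $C$ opposite to a customer $v$ is within $L/2-L/n$ of all other customers. Therefore $z_2=L/2-L/n<z_1$, the set $\{v\}$ is an optimal outlier set, and $z_1(V\setminus\{v\})\le z_2<z_1$. The $n$ optimal outlier sets partition $\mathcal X^*$ into $n$ nonempty closed sets. □

On general networks, the same count still bounds the customers that can be left far beyond the optimal radius. The triangle inequality argument below is standard for center problems with outliers, cf. [1,12], and is included for comparison.

**Proposition 6.2.** *On any network and for any $k$, at most $(p+1)(k-1)$ customers satisfy $d^w(v,X)>3z_k$ for some $X\in\mathcal X^*$. If 3 is replaced by a smaller constant, there is no bound in terms of $p$ and $k$, even for $p=1$ and efficient $k=2$.*

**Proof.** Fix an optimal solution and assign each covered customer to a facility that covers it. Mark the uncovered customers. For each facility, also mark the $q$ heaviest customers assigned to it, or all of them if there are fewer. At most $(p+1)q$ customers are marked.

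Let $v$ be unmarked and assigned to $x$, and let $X\in\mathcal X^*$. Among $v$ and the $q$ marked customers of $x$, some customer $u$ is covered by $X$, and $w_u\ge w_v$. Thus

$$d(v,X)\le d(v,x)+d(x,u)+d(u,X)\le 3z_k/w_v.$$

For the second statement, take unit-weight customers $v_1,\dots,v_n$ with $n\ge3$, further nodes $x_1,\dots,x_n$, and unit edges $[v_i,x_h]$ for $i\ne h$. The nodes $x_h$ are the only points within distance 1 of two customers. So $z_2=1<z_1$, every $x_i$ is optimal, and $d(v_i,x_i)=3$. □

For efficient $k$, Theorem 4.6 thus says that on trees the factor 3 can be replaced by 1 without changing the count.

## 7. Conclusions

On a tree, and for efficient $k$, the outliers of a p-k-max problem are determined up to a small set. All optimal solutions choose their $k-1$ outliers from the same set of at most $(p+1)(k-1)$ customers. Every other customer is covered, whichever secondary objective is used to select a solution. The bound relies on the metric of the tree: it fails for general subtrees and on networks with a cycle.

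The proof compares optimal solutions across cuts of the tree and needs no min-max formula. The covering matrices of balls in a tree are totally balanced. It remains open whether the bound $(p+1)q$ holds for the maximal covering problem of every totally balanced matrix, where $q$ is the minimum number of rows left uncovered by $p$ columns.
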